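# The dynamics of refined minimum average variance estimation with too few directions

Claude

*Autonomous unpublished manuscript*

**Summary.** Refined minimum average variance estimation alternates between minimizing a kernel-weighted criterion and recomputing the weights. To select the dimension, it is run at every working dimension, including those that are too small. We ask what these runs do. Consider independent data, a smooth positive design density with light tails, a Gaussian kernel and a suitably shrinking bandwidth. We prove that, with probability tending to 1, the fully minimizing iteration converges from no starting value, unless response and covariates are conditionally uncorrelated given some projection of the working dimension. This exception is non-generic. For normal designs and a fixed bandwidth we find the population iteration explicitly. With one working direction and suitable polynomial links, it reproduces any polynomial dynamical system on a trapping region. For a cubic link the sample iteration itself is chaotic. We also study the population version of the variant that renews the weights after a single sweep, for normal designs, one direction and small bandwidths. A unique non-degenerate best direction yields an attracting fixed point for all polynomial links of degree at most 4, but not for all of degree 5.

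*Keywords*: Bernstein's inequality; Chaos; Dimension reduction; Local linear smoother; Misspecified index models; Tensor power method

## 1. Introduction

Consider a scalar response $y$ and a $p$-dimensional covariate $X$, with regression function $\tilde g(x)=E(y|X=x)$. A basic model for dimension reduction is

$$y=g(B_0^{\rm T}X)+\varepsilon, \tag{1.1}$$

where $B_0$ is $p\times D$ with orthonormal columns. We take $D$ to be minimal, so that the gradients of $g$ span $\mathbb R^D$. The column space $\mathcal S(B_0)$ is the effective dimension reduction (EDR) space.

Xia *et al.* (2002) proposed to estimate this space by minimizing the average conditional variance $E\{{\rm var}(y|B^{\rm T}X)\}$. Fix a working dimension $d$. For $p\times d$ matrices $B$ and $C$ with orthonormal columns, let

$$R_n(C;B)=\frac1n\sum_{j=1}^n\min_{a,b}\sum_{i=1}^n\{y_i-a-b^{\rm T}C^{\rm T}(X_i-X_j)\}^2w_{ij}(B). \tag{1.2}$$

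We use Gaussian weights $w_{ij}(B)\propto\exp\{-|B^{\rm T}(X_i-X_j)|^2/2h^2\}$ with $\sum_iw_{ij}(B)=1$. Their refined minimum average variance estimation (RMAVE) method is the iteration

$$B^{(t+1)}\in\arg\min_C R_n(C;B^{(t)}), \tag{1.3}$$

and the estimator is its limit. We call any such sequence a *run*, and say that it converges if $\mathcal S(B^{(t)})$ does. When $d=1$ we write $\beta$ for $B$ and identify proportional vectors.

In the discussion of that paper, Critchley and Yao asked when the limit exists. The answers known to us are of three kinds.

(a) When the working dimension is correct and the start is consistent, refinement has been analysed by Xia (2006, 2007) and Yin and Li (2011). See also Hristache *et al.* (2001).

(b) Pautrel and Portier (2026) proved convergence of a stochastic gradient method with the weights held fixed. They left the case of renewed weights open.

(c) For normal designs, Bietti *et al.* (2023) proved convergence of the population gradient flow of the average conditional variance.

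The algorithm of Xia *et al.* (2002), section 2.3, requires a limit for *every* $d=1,\dots,p$ before the dimension is chosen. Whenever $D>1$, it therefore begins with too few directions. What does iteration (1.3) do then? We have not seen this question considered. One might expect the runs to approach the best $d$-index approximation. We shall show that, for small bandwidths, they typically have no limit, and that for normal designs they can cycle or be chaotic.

Section 2 treats general designs. Section 3 identifies the dynamics for normal designs. Section 4 gives an exact stability threshold for a cheaper variant, and Section 5 contains examples, including two from the original paper. All assumptions and proofs are in Appendix A.

## 2. Refinement with too few directions

### 2.1. Failure of convergence

Write $Q=I-BB^{\rm T}$, $m(C,B)=\|QC\|$ (operator norm) and

$$\Gamma_B(u)={\rm cov}(X,y\,|\,B^{\rm T}X=u).$$

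The weights confine each local regression to a thin slab in which $B^{\rm T}X$ is almost constant. The current directions thus explain almost nothing there. A direction along the slab explains a fixed amount, provided that

$$\text{there is no } p\times d \text{ matrix } B \text{ with } B^{\rm T}B=I \text{ and } \Gamma_B\equiv0. \tag{2.1}$$

*Theorem 1.* Let $1\le d<p$, and assume condition (2.1) and conditions 1–4 of Appendix A.

(a) There is $\delta>0$ such that, with probability tending to 1,

$$\min_CR_n(C;B)\le R_n(B;B)-\delta\quad\text{for every }B,$$

and no run converges.

(b) Suppose also that $nh^{d+2}\ge n^c$ for some $c>0$, and that the outer sum in equation (1.2) is restricted to $|X_j|\le L$, with $L$ fixed and sufficiently large. Then there is $\delta>0$ such that, with probability tending to 1, $m(B^{(t+1)},B^{(t)})\ge\delta$ at every step of every run.

Part (b) shows that the motion does not shrink with the bandwidth. A stopping rule based on the distance between successive iterates is never met if its tolerance is below $\delta$.

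### 2.2. How common is the failure?

Condition (2.1) fails if model (1.1) holds with $D\le d$. In the next theorem we see that it is otherwise typical. Let $b=E(yX)$, $H=E(yXX^{\rm T})$ and

$$\mathcal K={\rm span}(b,Hb,H^2b,\dots).$$

This is the iterative Hessian transformation space of Cook and Li (2002).

*Theorem 2.* Assume conditions 1–3.

(a) If $X$ is spherically symmetric, condition (2.1) holds for all $d<\dim\mathcal K$. In model (1.1), replacing $g$ by $g+q$ gives $\dim\mathcal K=D$ for Lebesgue almost every quadratic polynomial $q$.

(b) For any design satisfying condition 3 there are smooth compactly supported functions $k_1,\dots,k_N$ with the following property. For every $\tilde g$ and almost every $t\in\mathbb R^N$, the regression function $\tilde g+\sum_l t_lk_l$ satisfies condition (2.1) for all $d<p$.

Thus, in the asymptotic regime of theorem 1, an arbitrarily small departure from model (1.1) can destroy convergence at every $d<p$.

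## 3. Normal designs

### 3.1. The population iteration

Let $X\sim N(0,I_p)$, fix $h>0$ and put

$$\lambda=1/(1+h^2),\qquad \Sigma=I-\lambda BB^{\rm T}.$$

Kernel weighting around a point $x$ with $B^{\rm T}x=u$ turns the law of $X$ into $N(\lambda Bu,\Sigma)$. Write $E_u$ for expectation under this law, and define

$$s(u)=E_u\{\nabla\tilde g(X)\},\qquad M=M(B)=E\{s(U)s(U)^{\rm T}\},\qquad U\sim N(0,I_d).$$

Let $R(C;B)$ be the population version of criterion (1.2).

For a homogeneous polynomial $P$ of degree $k\geq1$, let $P^\diamond=\exp(-\Delta/2)P$, where $\Delta$ is the Laplacian. This replaces each power $x_i^l$ by the Hermite polynomial ${\rm He}_l(x_i)$.

*Theorem 3.* Assume conditions 1, 2 and 5.

(a) The minimizers of $R(\cdot\,;B)$ are the spans of $d$ leading eigenvectors of $M\Sigma$.

(b) In model (1.1), if $d\ge D$ and $B_0^{\rm T}B$ has rank $D$, every minimizer contains the EDR space.

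(c) If $d=1$ and $\tilde g=P^\diamond$, the population iteration is

$$\beta\longmapsto\nabla P(\beta) \tag{3.1}$$

wherever $\nabla P(\beta)\ne0$, for every $h$. On a compact set of such directions, the sample iteration is single valued with probability tending to 1. It converges in probability to map (3.1), uniformly together with its first derivatives.

By part (b), one population step from almost any start suffices when $d\geq D$. The fact behind this, that the local slopes lie in the EDR space, is in the spirit of K.-C. Li's contribution to the discussion of Xia *et al.* (2002) and of Yuan *et al.* (2023).

Part (a) also explains condition (2.1). If $\Gamma_B\equiv0$, then $Qs(u)=E_u\{\Gamma_B(B^{\rm T}X)\}=0$, so $B$ is a population fixed point at every bandwidth.

### 3.2. Cycles and chaos

Map (3.1) is the symmetric tensor power method. It is known that this method need not converge (Kofidis and Regalia, 2002; Kolda and Mayo, 2011; Muller *et al.*, 2022). We next show that it, and hence RMAVE, can imitate any polynomial system on a trapping region. Let

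$$F(\beta)={\rm var}\{E(y|\beta^{\rm T}X)\},$$

which is the quantity that the method is meant to maximize.

*Theorem 4.* Let $\phi:\mathbb R^q\to\mathbb R^q$ be a polynomial map which sends a non-empty compact set $\Omega$ into its interior. Let $p>3(q+1)$ and $d=1$. There are a polynomial $\tilde g$, a compact set $\mathcal U$ of directions with non-empty interior and a continuous map $\pi$ of $\mathcal U$ onto $\Omega$ such that the following statements hold under conditions 1 and 5.

(a) Every orbit of $\phi$ in $\Omega$ is the image under $\pi$ of a population run.

(b) Every population run started in $\mathcal U$ stays there and satisfies

$$\pi(\beta^{(t+1)})-\phi\{\pi(\beta^{(t)})\}\to0,\qquad F(\beta^{(t)})\to0 .$$

(c) For each $\delta>0$ there is $t_0$ such that, with probability tending to 1, every sample run started in $\mathcal U$ stays there, and both quantities in part (b) have norm at most $\delta$ for all $t\ge t_0$.

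Since $F\to0$, these runs are attracted to the *worst* directions for the average conditional variance.

Chaos already occurs for a cubic link with $D=2$. Write $\beta\propto(\cos\theta,\sin\theta,w^{\rm T})^{\rm T}$ with $w\in\mathbb R^{p-2}$.

*Theorem 5.* Assume conditions 1 and 5, with $d=1$ and

$$y=x_1^3-3x_1x_2^2+\varepsilon .$$

The population iteration is $(\theta,w)\mapsto(-2\theta,0)$. For each $L\ge1$, with probability tending to 1, the sample iteration maps $\{|w|\le L\}$ into itself and satisfies

$$1.9^t\le|\partial\theta^{(t)}/\partial\theta^{(0)}|\le2.1^t\qquad\text{for all }t$$

throughout this set. Moreover, the starting values in this set whose runs converge have Lebesgue measure 0.

## 4. Links with other methods

### 4.1. Refined outer product of gradients

For the normal design, the population version of the refined outer product of gradients method replaces $B$ by the leading eigenvectors of $M(B)$. When $d=1$ and $\tilde g=P^\diamond$, the matrix $M$ has range spanned by $\nabla P(\beta)$. The population statements of theorems 4 and 5 therefore apply to this method as well.

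### 4.2. A single sweep between changes of weights

Some implementations, such as that of Xia (2007), do not complete the minimization in expression (1.3). They update the local coefficients once, update the directions once and then renew the weights. Theorem 1 does not cover this variant. For the normal design and $d=1$, its population form is

$$\beta\longmapsto\beta+\eta\,\frac{QM\beta}{\beta^{\rm T}M\beta},\qquad|\beta|=1, \tag{4.1}$$

with $\eta=\frac12$ (Appendix A.7). If the intercepts are refitted together with the direction, then $\eta=1$. We allow any step length $\eta>0$.

Call a polynomial $\tilde g$ *regular* if $F$ has a unique maximizing direction $\beta_*$, with a non-singular Hessian on the sphere.

*Theorem 6.* Let $X\sim N(0,I_p)$ and $r\ge2$. For regular $\tilde g$ and small $h$, map (4.1) has a unique fixed point $\beta_h$ near $\beta_*$, and $\beta_h\to\beta_*$ as $h\to0$.

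(a) If $\eta r\le2$ and $\tilde g$ is regular of degree at most $r$, then $\beta_h$ is attracting for all sufficiently small $h$.

(b) If $\eta r>2$, there is a regular $\tilde g$ of degree $r$ for which $\beta_h$ is unstable for all sufficiently small $h$.

The usual sweep is thus locally safe up to degree 4, and no fixed step length is safe for all degrees. The proof rests on the following inequality. It is of the same type as the interpolation proof of Bernstein's inequality by Riesz (1914), but it weights each component by its own degree.

*Lemma 1.* For $k=1,\dots,r$, let $f_k$ be a real trigonometric polynomial of degree at most $k$ whose square has period $\pi$. Put $\Psi=\sum_kf_k^2$. Then

$$\frac12\Psi''(0)+r\sum_{k=1}^rkf_k(0)^2\ \ge\ \sum_{j=1}^{r-1}\frac{\Psi(0)-\Psi(j\pi/r)}{\sin^2(j\pi/r)} .$$

The stability in theorem 6 is only local. For $\tilde g=P^\diamond$ of degree $k$, map (4.1) is proportional to

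$$\eta\nabla P(\beta)+(1-\eta)kP(\beta)\beta/|\beta|^2, \tag{4.2}$$

which also extends it to directions where $P=0$ and $\nabla P\neq0$. Our proof of parts (a) and (b) of theorem 4 covers this map for every $\eta>0$.

## 5. Examples

### 5.1. Two standard test models

Example 1 of Xia *et al.* (2002), following Li (1991), uses a standard normal design with

$$\tilde g(x)=x_1(x_1+x_2+1)\qquad\text{or}\qquad\tilde g(x)=x_1\psi(x_2),\quad\psi(t)=\frac1{0.5+(t+1.5)^2}.$$

In both cases $b$ is a non-zero multiple of the first co-ordinate vector $e_1$. The entry $H_{21}$ is 1 in the first case. In the second it is $E\{x_2\psi(x_2)\}<0$, because $\psi(t)<\psi(-t)$ for $t>0$. Hence $\dim\mathcal K=2$, and theorem 1 applies to the stage $d=1$ for both models. This does not conflict with the published simulations, which report two directions.

For the first model we can give an explicit range of bandwidths. A population fixed point lies in the range of $M$, so $\beta=(\cos\theta,\sin\theta,0,\dots,0)^{\rm T}$ with $|\theta|\le90^\circ$. Let $v=(-\sin\theta,\cos\theta,0,\dots,0)^{\rm T}$. By equation (A.3) below, a fixed point must satisfy $(1-\lambda)\beta^{\rm T}M\beta\ge v^{\rm T}Mv$. Here $M=e_1e_1^{\rm T}+\lambda^2A\beta\beta^{\rm T}A$, where $A$ is the Hessian of $\tilde g$. For $h\le0.1$,

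$$(1-\lambda)\beta^{\rm T}M\beta\le\frac{1+(1+\sqrt2)^2}{101}<0.068,$$

$$v^{\rm T}Mv=\sin^2\theta+\lambda^2(\cos2\theta-\sin2\theta)^2>0.075 .$$

For the last bound, use the first term if $|\theta|\ge16^\circ$ and the second otherwise. There is therefore no fixed point. By compactness and lemma 3, for each fixed $h\le0.1$, with probability tending to 1 no sample run converges.

### 5.2. A stable cycle of useless directions

The construction for theorem 4, with $q=0$, gives

$$y=x_2(x_1^3-3x_1)+x_3(x_2^3-3x_2)+x_1(x_3^3-3x_3)+\varepsilon .$$

At every bandwidth, $e_1\to e_2\to e_3\to e_1$ is an attracting cycle of the population iteration. In large samples, runs started near it circulate indefinitely. Yet $E(y|x_i)=0$ for each $i$.

## 6. Conclusions

For normal designs, the population refinement needs one step from almost any start when the working dimension is large enough. With too few directions and a small bandwidth, the RMAVE estimator typically does not exist as a limit. This does not by itself invalidate cross-validatory choice of the dimension, since every iterate then suffers from lack of fit. It does mean that the directions reported at that stage depend on when the program was stopped. A single sweep behaves better locally, within the limits of theorem 6.

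We have assumed independent observations and a Gaussian kernel, and have run no simulations. We leave open the stability threshold for $d>1$ and the global behaviour for non-normal designs when $d=D$.

## Appendix A

### A.1. Assumptions and remarks

*Condition 1*: the $(X_i,y_i)$ are independent copies of $(X,y)$, where $y=\tilde g(X)+\varepsilon$. The error is independent of $X$, with mean 0 and all moments finite.

*Condition 2*: $\tilde g$ is continuously differentiable, and $\tilde g$ and $\nabla\tilde g$ grow at most polynomially.

*Condition 3*: $X$ has a positive, continuously differentiable density $f$ on $\mathbb R^p$. Both $f$ and $\nabla f$ decay faster than every power of $|x|$.

*Condition 4*: $h\to0$, and $nh^d\ge n^c$ for some $c>0$ and all large $n$.

*Condition 5*: $X\sim N(0,I_p)$, and $h>0$ is fixed.

Conditional moments are defined by integration over the fibres $\{B^{\rm T}x=u\}$. Let $f_B$ be the density of $B^{\rm T}X$, and let $\varphi$ be a polynomial of degree at most 2 in $(X,y)$. Under conditions 1–3, dominated convergence shows that

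$$\mu_\varphi(B,u)=f_B(u)E(\varphi\,|\,B^{\rm T}X=u)$$

is bounded, with bounded continuous first derivatives. Also $f_B(u)>0$.

Below, $c$ and $K$ are positive non-random constants whose values may change.

### A.2. Convergence of local moments

Put $\xi=B^{\rm T}(X-x)/h$, $W=\exp(-|\xi|^2/2)$ and $\nu=\nu(B,x)=E(W)$.

*Lemma 2.* Assume conditions 1–3 and $1/n\le h\le K$. Let $\Pi$ be a polynomial in $(B,x,\xi,X,y)$ and let $\kappa>0$. With probability tending to 1,

$$\Big|n^{-1}\sum_iW_i\Pi_i-E(W\Pi)\Big|\le n^\kappa(\nu/n)^{1/2}$$

for all $B$ and all $|x|\le\log n$ such that $n\nu\ge1$.

*Proof.* Truncate to $|X|+|y|\le n^{\kappa'}$. All moments are finite, so with probability tending to 1 no observation is affected, and the expectation changes by $O(n^{-2})$ uniformly. For small $\kappa'$ and large $n$, the truncated variable is bounded in absolute value by $n^{\kappa/2}W^{1/2}$. Its variance is therefore at most $n^\kappa\nu$.

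At any one $(B,x)$ with $n\nu\ge\frac12$, Bernstein's exponential inequality bounds the probability of exceeding half the stated deviation by $2\exp(-cn^{\kappa/2})$. The truncated summands and $\nu$ have Lipschitz constants in $(B,x)$ that are polynomial in $n$, and the stated deviation is at least $1/n$. A union bound over a net of polynomial size completes the proof. □

*Lemma 3.* Under conditions 1, 2 and 5, $R_n\to R$ in probability, uniformly in $(C,B)$ together with derivatives up to order 2.

*Proof.* Here $\nu=(1-\lambda)^{d/2}\exp(-\lambda|B^{\rm T}x|^2/2)$. For each $\kappa'>0$, $\max_j|X_j|^2\le2(1+\kappa')\log n$ with probability tending to 1. Since $\lambda<1$, a small $\kappa'$ gives $n\nu(B,X_j)\ge n^c$ for all $B$ and $j$.

Derivatives of $W$ in $B$ have the form $W\Pi$, and each ratio $E(W\Pi)/\nu$ is bounded by a polynomial in $|x|$. By lemma 2, the weighted first and second moments of $(X,y)$ at every $X_j$, and their derivatives up to order 2, differ from their population values by $O_P(n^{-c})$ uniformly.

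The $j$th term of $R_n$ is a rational function of $C$ and these moments. Its denominator stays away from 0, because $\Sigma\ge(1-\lambda)I$. The term and its derivatives are thus uniformly within $o_P(1)$ of the population local residual variance at $X_j$ and its derivatives. The latter are continuous in $(C,B)$ and dominated by a polynomial in $|X_j|$, so the uniform law of large numbers applies. □

### A.3. Proof of theorem 1

Let ${\rm var}_j$ and ${\rm cov}_j$ refer to the weights $w_{ij}(B)$, with $x=X_j$ in the definition of $\xi$. Write

$$R_n(C;B)=n^{-1}\sum_j\{v_j-G_j(C)\},$$

where $v_j={\rm var}_j(y)$ and $G_j(C)\in[0,v_j]$ is the weighted variance of the fitted values.

For a polynomial $\chi$,

$$E\{W\chi(\xi)\varphi\}=h^d\int e^{-|t|^2/2}\chi(t)\,\mu_\varphi(B,B^{\rm T}x+ht)\,{\rm d}t .$$

Fix $L$ and $\kappa>0$. This identity and lemma 2 show that, with probability tending to 1, for all $B$ and all $|X_j|\le L$,

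$${\rm cov}_j(\xi,X,y)=\begin{pmatrix}I_d&0\\0&{\rm cov}\{(X,y)\,|\,B^{\rm T}X=B^{\rm T}X_j\}\end{pmatrix}+O\{h+n^\kappa(nh^d)^{-1/2}\}. \tag{A.1}$$

*Part (a).* By equation (A.1), $G_j(B)=o_P(1)$ uniformly over these $j$.

For the remaining $j$ we use the bound $\sum_jw_{ij}\le K$, obtained by a covering argument as in Devroye and Wagner (1980). Partition $\mathbb R^d$ into cubes of side $h$. If a cube $J$ contains $N_J$ projected observations, the normalizing sum for each of them is at least $e^{-d/2}N_J$. Together they contribute at most $e^{d/2}\sup_{u\in J}\exp(-|B^{\rm T}X_i-u|^2/2h^2)$ to $\sum_jw_{ij}$. Summing over cubes gives the bound. Consequently, for any $T>0$,

$$n^{-1}\sum_{|X_j|>L}v_j\le T^2n^{-1}\#\{j:|X_j|>L\}+Kn^{-1}\sum_iy_i^2\mathbf 1(|y_i|>T).$$

Choosing first $T$ and then $L$ large proves that $\sup_Bn^{-1}\sum_jG_j(B)\to0$ in probability.

If $\mathcal S(C)$ contains $e_l$, then $G_j(C)\ge{\rm cov}_j(x_l,y)^2/\{1+{\rm tr}\,{\rm cov}_j(X)\}$. Average over $l=1,\dots,p$, and apply equation (A.1) and the uniform law of large numbers. Uniformly in $B$,

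$$\max_Cn^{-1}\sum_{|X_j|\le L}G_j(C)\ge\delta_L(B)-o_P(1), \tag{A.2}$$

where

$$\delta_L(B)=E\left[\frac{\mathbf 1(|X|\le L)\,|\Gamma_B(B^{\rm T}X)|^2}{p\{1+{\rm tr}\,{\rm cov}(X|B^{\rm T}X)\}}\right].$$

The functions $\delta_L$ are continuous and increase with $L$. By condition (2.1), the open sets $\{\delta_L>0\}$ cover the compact set of matrices $B$. Hence $\inf_B\delta_L(B)>0$ for large $L$, which proves the inequality in part (a).

For $n>p$, all weighted covariance matrices of $X$ are almost surely positive definite. Thus $R_n$ is a continuous function of the two subspaces. Along a convergent run, $R_n(B^{(t+1)};B^{(t)})-R_n(B^{(t)};B^{(t)})$ would tend to 0, contradicting the inequality.

*Part (b).* All sums are now over $|X_j|\le L$. For small $\kappa$ the remainder in equation (A.1) is $O(h)$. Let $C$ be a minimizer, with local slopes $b_j$. Write $Cb_j=B\alpha_j+\omega_j$, where $\omega_j=QCb_j$. Up to a constant, the fitted value is $h\alpha_j^{\rm T}\xi+\omega_j^{\rm T}X$.

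As $f>0$, the conditional covariance of $X$ is positive definite on the range of $Q$, uniformly on compact sets. Equation (A.1) gives

$$c(h^2|\alpha_j|^2+|\omega_j|^2)\le G_j(C)\le K(h^2|\alpha_j|^2+|\omega_j|^2).$$

In particular $|\omega_j|\le K$, because $G_j(C)\le v_j\le K$.

For $t$ near 1, the matrix $(Q+tBB^{\rm T})C$ has rank $d$, so its span competes with $\mathcal S(C)$. Hence $\sum_j{\rm var}_j(y-th\alpha_j^{\rm T}\xi-\omega_j^{\rm T}X)$ is stationary at $t=1$. That is,

$$h^2\sum_j{\rm var}_j(\alpha_j^{\rm T}\xi)=h\sum_j{\rm cov}_j(\alpha_j^{\rm T}\xi,\,y-\omega_j^{\rm T}X)\le Kh^2\sum_j|\alpha_j| .$$

The Cauchy–Schwarz inequality now gives $n^{-1}\sum_j|\alpha_j|^2\le K$. By inequality (A.2) and $h\to0$, it follows that $n^{-1}\sum_j|\omega_j|^2\ge c$. Finally,

$$|\omega_j|^2\le\|QC\|^2|b_j|^2=\|QC\|^2(|\alpha_j|^2+|\omega_j|^2).$$

Summing over $j$ bounds $\|QC\|$ away from 0. □

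### A.4. Proof of theorem 2

*Part (a).* Spherical symmetry gives $E(QX|B^{\rm T}X)=0$. If $\Gamma_B\equiv0$, then $E(yQX|B^{\rm T}X)=0$, so $Qb=0$ and $QHB=0$. Thus $\mathcal K\subseteq\mathcal S(B)$ and $d\ge\dim\mathcal K$.

Under model (1.1), put $V=B_0^{\rm T}X$, $b_0=E\{g(V)V\}$ and $H_0=E\{g(V)VV^{\rm T}\}$. Then $b=B_0b_0$ and $HB_0=B_0H_0$. So $\dim\mathcal K=D$ exactly when

$$\det(b_0,H_0b_0,\dots,H_0^{D-1}b_0)\ne0.$$

This determinant is a non-zero polynomial in $(b_0,H_0)$, as a diagonal $H_0$ with distinct entries shows. Monomials in $V$ are linearly independent in $L^2$. The effect of $q$ on $(b_0,H_0)$ is therefore an affine map onto all pairs of a vector and a symmetric matrix, and the assertion follows.

*Part (b).* Write $\Gamma_B[\tilde g]$ to show the linear dependence on the regression function. Fix $d<p$, a matrix $B_*$, a unit vector $v\perp\mathcal S(B_*)$ and distinct points $u_1,\dots,u_{N'}$ in $\mathbb R^d$, with $N'=pd+1$.

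Choose a smooth bump $k_l\ge0$ which is positive somewhere on the fibre $\{B_*^{\rm T}x=u_l\}$ and vanishes on the other chosen fibres. Place its support where $v^{\rm T}x>E(v^{\rm T}X|B_*^{\rm T}X=u_l)$. The matrix with entries $v^{\rm T}\Gamma_B[k_l](u_i)$ is diagonal and invertible at $B_*$, and so is invertible nearby.

For $B$ in this neighbourhood, the equation $\Gamma_B[\tilde g+\sum_lt_lk_l]\equiv0$ forces $t$ to equal a continuously differentiable function of $B$. Since $B$ ranges over a manifold of dimension less than $N'$, such $t$ form a null set. For each $d$, cover all matrices by finitely many of these neighbourhoods. Collecting all the bumps and applying Fubini's theorem completes the proof. □

### A.5. Proof of theorem 3

By Stein's identity, the weighted covariance of $X$ and $y$ is $\Sigma s(u)$. Therefore

$$R(C;B)=E\{{\rm var}_U(y)\}-{\rm tr}\{(C^{\rm T}\Sigma C)^{-1}C^{\rm T}\Sigma M\Sigma C\}. \tag{A.3}$$

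The last term is the trace of $\Sigma^{1/2}M\Sigma^{1/2}$ times the orthogonal projection on $\mathcal S(\Sigma^{1/2}C)$. This proves part (a). If ${\rm rank}(M)\le d$, the minimizers are exactly the spaces containing the range of $M$.

In part (b), $s(u)=B_0\nabla\bar g(\lambda B_0^{\rm T}Bu)$, where $\bar g$ is the convolution of $g$ with $N(0,B_0^{\rm T}\Sigma B_0)$. The argument ranges over all of $\mathbb R^D$. If $MB_0a=0$, then $a^{\rm T}\nabla\bar g\equiv0$. Gaussian convolution is injective on functions of polynomial growth, so $a^{\rm T}\nabla g\equiv0$ and $a=0$. Hence the range of $M$ is $\mathcal S(B_0)$.

In part (c), averaging a polynomial over $N(\cdot,\Sigma)$ applies the operator $\exp\{(\Delta-\lambda\partial_\beta^2)/2\}$, where $\partial_\beta$ is the derivative along $\beta$. By homogeneity,

$$s(u)=\{e^{-\lambda\partial_\beta^2/2}\nabla P\}(\lambda u\beta)=\lambda^{(k-1)/2}{\rm He}_{k-1}(\lambda^{1/2}u)\,\nabla P(\beta). \tag{A.4}$$

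So $M$ is a positive multiple of $\nabla P\,\nabla P^{\rm T}$. By equation (A.3), $\nabla P(\beta)$ is the unique minimizing direction, and the Hessian there is positive definite.

By lemma 3, with probability tending to 1 all sample minimizers lie in a small co-ordinate ball about this direction, on which $R_n(\cdot\,;\beta)$ is strictly convex. This holds uniformly on the compact set, and gives uniqueness and uniform convergence. By the implicit function theorem, the derivative of the sample map is $-(\partial_C^2R_n)^{-1}\partial_\beta\partial_CR_n$, which converges by lemma 3. □

The same calculation with $\lambda=1$ gives $E\{P^\diamond(X)|\beta^{\rm T}X=u\}=P(\beta){\rm He}_k(u)$. Every polynomial has the form $\tilde g={\rm constant}+\sum_{k\ge1}P_k^\diamond$, with $P_k$ homogeneous of degree $k$. Hence, for unit $\beta$,

$$F(\beta)=\sum_kk!\,P_k(\beta)^2. \tag{A.5}$$

### A.6. Proofs of theorems 4 and 5

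*Proof of theorem 4.* Choose $l\ge\max(3,\deg\phi)$. Define a homogeneous polynomial map of $\mathbb R^{q+1}$ by $\Phi(z_0,z)=(z_0^l,\,z_0^l\phi(z/z_0))$. Split $\mathbb R^p$ into three blocks $x,a,b$ of length $q+1$ and a remainder $w$. Take $\tilde g=P^\diamond$, where

$$P=a^{\rm T}\Phi(x)+b^{\rm T}\Phi(a)+x^{\rm T}\Phi(b).$$

This polynomial is invariant under cyclic permutation of the blocks. With $\Phi'$ the Jacobian matrix,

$$\nabla P=\big(\Phi'(x)^{\rm T}a+\Phi(b),\ \ \Phi(x)+\Phi'(a)^{\rm T}b,\ \ \Phi(a)+\Phi'(b)^{\rm T}x,\ \ 0\big).$$

Let $\mathcal U_1$ consist of the directions with

$$x=(1,z),\qquad z\in\Omega,\qquad\rho=|a|+\kappa|b|\le\rho_0,\qquad|w|\le1,$$

where $\rho_0<\kappa\le1$ will be chosen below. Put $\pi=z$ on $\mathcal U_1$. Define $\mathcal U_2$ and $\mathcal U_3$, and $\pi$ on them, by cyclic permutation. The three sets are disjoint; let $\mathcal U$ be their union.

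We treat map (4.2), which is map (3.1) when $\eta=1$. Apply it to a point of $\mathcal U_1$ and rescale so that the second block is $(1,z')$. The third block now plays the role of $a$, and the first that of $b$. Put $\sigma=|a|+|b|$. Since $l\ge3$ and $|P|\le K(|a|+\sigma^2)$, for small $\sigma$ we have

$$|z'-\phi(z)|\le K\sigma^2,\qquad|a'|\le K\sigma^2,\qquad|b'|\le K(|a|+\sigma^2),\qquad|w'|\le K\sigma .$$

Choose $\kappa$ with $K\kappa\le\frac14$. Since $\sigma\le\rho/\kappa$, a sufficiently small $\rho_0$ gives

$$\rho'\le\rho/4+2K\rho^2/\kappa^2\le\rho/2,$$

and ensures that each $\mathcal U_i$ is mapped into the interior of the next.

If $a=b=0$, then $a'=b'=0$ and $z'=\phi(z)$, which proves part (a). Part (b) follows from $\rho\to0$, $P=O(\rho)$ and equation (A.5).

Finally, $\nabla P\neq0$ on $\mathcal U$. By theorem 3(c), the sample map satisfies the same estimates with an added uniform $o_P(1)$ term. With probability tending to 1 it therefore preserves $\mathcal U$, and $\rho^{(t)}\le2^{-t}\rho_0+o_P(1)$ uniformly in $t$ and in the start. This gives part (c). □

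*Proof of theorem 5.* The cubic $P=x_1^3-3x_1x_2^2$ is harmonic, so $P^\diamond=P$. Its gradient at $\beta$ is proportional to $(\cos2\theta,-\sin2\theta,0)$, which gives the population map.

Lift $\theta$ to the real line. By theorem 3(c), with probability tending to 1 the sample map has a lift on $\{|w|\le L\}$ which is as close as we wish to $(\theta,w)\mapsto(-2\theta,0)$, together with its derivative. It then preserves this set. It also preserves the cone $|{\rm d}w|\le|{\rm d}\theta|$ and, within the cone, multiplies ${\rm d}\theta$ by a factor in $[-2.1,-1.9]$. This proves the derivative bounds. By integration, for two starts with the same $w$ the difference of the lifted angles is multiplied by such a factor at every step.

Fix the initial $w$ and an integer $t$. Call a start *settled* if, modulo $\pi$, all later angles are within 0.1 of $\theta^{(t)}$. Divide the range of $\theta^{(0)}$ into finitely many intervals on each of which $\theta^{(t)}$ varies by less than 0.1.

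Suppose that one interval contains two settled starts. From time $t$ onwards their angles differ by at most 0.3 modulo $\pi$. However, their lifted distance is positive and below 0.1 at time $t$, so it later enters $(0.3,0.63]$. This is a contradiction.

Every convergent run is settled for some $t$. Hence only countably many starts with a given $w$ converge, and Fubini's theorem completes the proof. □

### A.7. The single sweep

*Derivation of map (4.1).* Let $X_0$ be the centre of a local fit and $U=\beta^{\rm T}X_0$. The population local slope is $b=\beta^{\rm T}s(U)$. The local residual has weighted mean 0, and its weighted covariance with $X$ is $\Sigma\{s(U)-b\beta\}=Qs(U)$.

With the intercepts and slopes held fixed, the least squares increment $\zeta$ of the direction solves

$$E\big[b^2\{\Sigma+(X_0-\lambda U\beta)(X_0-\lambda U\beta)^{\rm T}\}\big]\zeta=E\{b\,Qs(U)\}=QM\beta .$$

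The vector $QX_0$ is independent of $U$, with mean 0 and covariance $Q$. The matrix on the left is therefore block diagonal, and acts on the range of $Q$ as multiplication by $2E(b^2)=2\beta^{\rm T}M\beta$. This gives $\eta=\frac12$. Refitting the intercepts removes the second term in braces and gives $\eta=1$. Expression (4.2) follows from equation (A.4) and $\beta^{\rm T}\nabla P=kP$.

*Proof of lemma 1.* For a trigonometric polynomial $\chi$ define

$$\Lambda\chi=\frac1\pi\int_0^\infty\frac{2\chi(0)-\chi(t)-\chi(-t)}{t^2}\,{\rm d}t .$$

Then $\Lambda(\cos mt)=|m|$ and $\Lambda(\sin mt)=0$.

We first show that $\Lambda(f_k^2)\le kf_k(0)^2$. Write $f_k=f_k(0)\cos kt+e+o$, where $e$ is even, $o$ is odd and both vanish at 0. For $0\le m\le k$ we have $\Lambda(\cos mt\cos kt)=k$, so $\Lambda(e\cos kt)=ke(0)=0$. Hence

$$\Lambda(f_k^2)=kf_k(0)^2+\Lambda(e^2+o^2)\le kf_k(0)^2,$$

because $e^2+o^2$ is non-negative and vanishes at 0.

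Next put $t_j=j\pi/r$. For $0\le m\le r$, sum Fejér's identity

$$\frac{\sin^2(mt)}{\sin^2t}=\sum_{|l|<m}(m-|l|)e^{2{\rm i}lt}$$

over $t=t_0,\dots,t_{r-1}$. The total is $rm$, and the term at $t_0$ is $m^2$. It follows that

$$\sum_{j=1}^{r-1}\frac{\chi(0)-\chi(t_j)}{\sin^2t_j}=r\Lambda\chi+\frac12\chi''(0)$$

for $\chi=\cos2mt$, both sides being $2m(r-m)$. For $\chi=\sin2mt$ both sides vanish. The function $\Psi$ is a linear combination of these, and $\Lambda\Psi\le\sum_kkf_k(0)^2$. □

*Proof of theorem 6.* By equation (A.4) and linearity of $s$ in $\tilde g$, the matrix $M$ depends smoothly on $(\beta,\lambda)$ near $\lambda=1$. At $\lambda=1$, orthogonality of the Hermite polynomials gives $M=\sum_k(k-1)!\,\nabla P_k\nabla P_k^{\rm T}$. Using equation (A.5),

$$QM\beta=\tfrac12\,{\rm grad}\,F(\beta),\qquad\beta^{\rm T}M\beta=\sum_kk\,k!\,P_k(\beta)^2,$$

where the gradient is taken on the sphere. Let $\mathcal E>0$ be the value of the last sum at $\beta_*$. Then $\beta_*$ is a fixed point, with symmetric Jacobian

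$$J=I+\frac{\eta}{2\mathcal E}\,{\rm Hess}\,F(\beta_*).$$

By regularity, all eigenvalues of $J$ are less than 1. The implicit function theorem gives $\beta_h$, and its Jacobian tends to $J$.

For part (a), take a unit vector $v\perp\beta_*$ and apply lemma 1 to

$$f_k(t)=(k!)^{1/2}P_k(\beta_*\cos t+v\sin t).$$

The right-hand side in the lemma is positive, because $r\ge2$ and the maximizing direction is unique. Thus ${\rm Hess}\,F(v,v)>-2r\mathcal E$. All eigenvalues of $J$ lie in $(1-\eta r,1)$, which is contained in $(-1,1)$.

For part (b), take $\tilde g={\rm Re}(x_1+{\rm i}x_2)^r+\delta x_1$ with $\delta\neq0$. Then

$$F(\beta)=r!\,\{{\rm Re}(\beta_1+{\rm i}\beta_2)^r\}^2+\delta^2\beta_1^2 .$$

Both terms are maximized at $e_1$, the second uniquely and non-degenerately, so $\tilde g$ is regular. The eigenvalue of $J$ along $e_2$ is

$$1-\eta\,\frac{r^2r!+\delta^2}{r\,r!+\delta^2}.$$

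If $\eta r>2$, this is less than $-1$ for small $\delta$. □

## References

Bietti, A., Bruna, J. and Pillaud-Vivien, L. (2023) On learning Gaussian multi-index models with gradient flow. *Preprint arXiv:2310.19793*.

Cook, R. D. and Li, B. (2002) Dimension reduction for conditional mean in regression. *Ann. Statist.*, **30**, 455–474.

Devroye, L. P. and Wagner, T. J. (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231–239.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001) Structure adaptive approach for dimension reduction. *Ann. Statist.*, **29**, 1537–1566.

Kofidis, E. and Regalia, P. A. (2002) On the best rank-1 approximation of higher-order supersymmetric tensors. *SIAM J. Matrix Anal. Appl.*, **23**, 863–884.

Kolda, T. G. and Mayo, J. R. (2011) Shifted power method for computing tensor eigenpairs. *SIAM J. Matrix Anal. Appl.*, **32**, 1095–1124.

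Li, K. C. (1991) Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Ass.*, **86**, 316–342.

Muller, T., Robeva, E. and Usevich, K. (2022) Robust eigenvectors of symmetric tensors. *SIAM J. Matrix Anal. Appl.*, **43**, 1784–1805.

Pautrel, T. and Portier, F. (2026) Riemannian stochastic optimization for sufficient dimension reduction. *Preprint arXiv:2606.00413*.

Riesz, M. (1914) Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jber. Deutsch. Math.-Verein.*, **23**, 354–368.

Xia, Y. (2006) Asymptotic distributions for two estimators of the single-index model. *Econometr. Theory*, **22**, 1112–1137.

Xia, Y. (2007) A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.*, **35**, 2654–2690.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space (with discussion). *J. R. Statist. Soc.* B, **64**, 363–410.

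Yin, X. and Li, B. (2011) Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.*, **39**, 3392–3416.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023) Efficient estimation of the central mean subspace via smoothed gradient outer products. *Preprint arXiv:2312.15469*.
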